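# RENOIR: Rényi Entropy of Equilibrium Play Gives the Optimal Instance-Wise Rate for Learning Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling-based equilibrium solver must decide where in the game to sample. ESCHER fixes a sampling policy, favors the balanced one on the strength of a worst-case bound, and leaves the optimal choice open. We determine it. For almost every two-player zero-sum game with perfect recall, the least expected exploitability attainable from $n$ trajectories is $(R^*+o(1))/\sqrt n$ in the local minimax sense. The constant $R^*$ and the optimal sampling distribution are given by an explicit optimization problem built from the history value function. The lower bound covers every adaptive learner.

With noisy payoffs and a resettable simulator, the answer has a closed form up to logarithmic and depth factors. Each action other than the likeliest at its information set should be sampled in proportion to the $2/3$ power of its equilibrium reach probability. The size of the game is thereby replaced by a Rényi perplexity of equilibrium play. We also give a model-free method, RENOIR, with a finite-time guarantee of this kind for every game and every fixed sampling policy.

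## 1 Introduction

Monte Carlo CFR (Lanctot et al., 2009) and its neural descendants approximate Nash equilibria from sampled play. ESCHER (McAleer et al., 2023) removes their importance weights by combining a history value function with a sampling policy that never changes. That policy then becomes the main design choice. The analysis of ESCHER favors the balanced policy, and its authors ask which distribution is optimal and whether the average policy would work.

Worst-case theory has since been settled up to small factors. A game with $N$ pairs of an information set and an action can be solved to accuracy $\epsilon$ with about $N/\epsilon^2$ trajectories, and some games need that many (Bai et al., 2022; Fiegel et al., 2023). This does not say what a particular game needs. Balanced sampling spends as much on absurd lines of play as on main lines. Yet exploitability is a maximum over all deviations, so it may seem that every line must be evaluated accurately, or at least every line that ties with the best.

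In this paper we show that neither is necessary. If a player's threat has been evaluated only coarsely, the opponent can defend against it by a wider margin. The margin costs exploitability only in proportion to how often the threat is played in equilibrium. Optimizing margins and samples together is the best that any learner can do. We prove three results.

1. **The exact rate.** For almost every game we find the optimal constant in front of $1/\sqrt n$, and give one learner that attains it on all these games (Theorem 1).
2. **A two-thirds law.** With noisy payoffs and resets, the cost of learning is essentially $K/\epsilon^2$, where $K=(\sum\eta(s,a)^{2/3})^3$. Here $\eta$ is equilibrium reach probability, and the sum omits the likeliest action at each information set (Theorem 2).
3. **A finite-time method.** RENOIR (**R**ényi **EN**tropy for **O**ptimal **I**nstance-wise **R**ates) samples as ESCHER does, but its error is governed by coverage of near-equilibrium play (Theorem 3). Retuned from its own average policy, it attains the two-thirds law (Corollary 4).

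The saving is not explained by pruning. We give games in which every action is played in equilibrium and $K$ stays bounded as $N$ grows.

## 2 Background

We consider finite two-player zero-sum extensive-form games with perfect recall. At a terminal history $z$, player 1 receives $u(z)\in[0,1]$ and player 2 receives $1-u(z)$. The two players have $N$ pairs $(s,a)$ of an information set and an action in total. Each player acts at most $H$ times in a play.

A *profile* $\pi=(x,y)\in\mathbb R^N$ is written in sequence form, and all averages are taken in that form. The expected payoff $u(x,y)$ is affine in each argument. The *exploitability* is
$$e(\pi)=\max_{(x',y')}\,[u(x',y)-u(x,y')].$$
The set of Nash equilibria is $\mathcal E^*$.

We write $\eta^\pi(h)$, $\eta^\pi(s)$ and $\eta^\pi(s,a)$ for reach probabilities. The factor due to chance and the opponent of $i$ is $\eta^\pi_{-i}(h)$, and $\eta^\pi_{-i}(s)=\sum_{h\in s}\eta_{-i}^\pi(h)$. The *history value* $v(\pi,h)$ is player 1's expected payoff from $h$. A game has a *unique outcome* if all its equilibria induce the same distribution over terminal histories. They may still differ off the path of play.

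### 2.1 Sampling Models

The learner knows the tree and $u$. At each chance history $h$ in a set $\mathcal C$, the distribution $\theta_h$ of the outcome has positive entries and is unknown. A random payoff is represented by a final chance move.

A *probe* consists of a starting history and a choice of action at every decision history. The choices may depend on hidden information. Running a probe reveals the resulting trajectory. The learner adaptively runs $n$ probes from an allowed set $\mathcal P$ and then outputs a profile $\hat\pi$. We assume that every $h\in\mathcal C$ can be reached by some allowed probe.

Under *trajectory access*, probes start at the root. Under *reset access*, they may start anywhere. A *sampling distribution* is a distribution $\mu$ on $\mathcal P$, which covers all randomized sampling policies. We write $\nu_\mu(h)$ for the probability that a probe drawn from $\mu$ visits $h$.

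### 2.2 ESCHER

To update player $i$, ESCHER samples a trajectory in which $i$ follows a fixed policy $b_i$ and the opponent follows its current policy. Let $b(s)>0$ be the product of the probabilities that $b_i$ gives to the player's own actions leading to $s$. Then $h\in s$ is visited with probability $b(s)\eta^\pi_{-i}(h)$. Differences of history values at $h$ therefore estimate counterfactual regrets up to the constant $b(s)$.

### 2.3 Default Actions

Fix a *default action* $a_s$ at each information set, and let $\mathcal J$ be the set of pairs $j=(s,a)$ with $a\ne a_s$. If $s$ belongs to player $i$, let $w_j(\pi)$ be the sequence-form weight of $j$ and let $p_j(\pi)=\eta_{-i}^\pi(s)$. Thus $w_jp_j=\eta^\pi(s,a)$. The vector $w(\pi)$ determines $\pi$ affinely and ranges over a polytope $\mathcal W\subseteq[0,1]^{\mathcal J}$.

Let $q_i^\circ(\pi,h,a)$ be the value to $i$ of playing $a$ at $h$, and defaults afterwards, against $\pi_{-i}$. Define
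$$g_j(\pi)=\sum_{h\in s}\eta^\pi_{-i}(h)\,[q_i^\circ(\pi,h,a)-q_i^\circ(\pi,h,a_s)].$$
Telescoping history values along a trajectory (Kakade & Langford, 2002) shows that a strategy gains $\sum_jw_jg_j$ over the default strategy, summed over its owner's pairs. Hence, for arbitrary real payoffs,
$$u(x',y)-u(x,y')=\langle w(\pi')-w(\pi),\,g(\pi)\rangle.\tag{1}$$

## 3 The Optimal Sampling Distribution

Let $\mu$ have full support and let $\xi_{h,o}$ be independent standard normal variables. Define
$$Z(\pi)=\sum_{h\in\mathcal C}\frac{\eta^\pi(h)}{\sqrt{\nu_\mu(h)}}\sum_o\sqrt{\theta_h(o)}\;\xi_{h,o}\,[v(\pi,ho)-v(\pi,h)].\tag{2}$$
This is the limiting error, scaled by $\sqrt n$, in the estimated value of $\pi$. For a set $\mathcal E$ of profiles and a *bonus* $\beta\in\mathbb R^N$, let
$$U(\mathcal E,\mu,\beta)=\mathbf E\max_{\pi\in\mathcal E}\,\max_{\pi'}\big[Z(x',y)-Z(x,y')-\langle\beta,\pi'-\pi\rangle\big].\tag{3}$$
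A bonus makes a sequence look better to its owner, so the opponent defends against it by a margin. Deviations lose $\langle\beta,\pi'\rangle$, and the price is $\langle\beta,\pi\rangle$. Set
$$R(\pi,\mu)=\inf_\beta U(\{\pi\},\mu,\beta),\qquad R(\mu)=\inf_{\pi\in\mathcal E^*}R(\pi,\mu),\qquad R^*=\inf_\mu R(\mu).$$

> **Algorithm 1: Two-stage learner** (for large $n$)
>
> 1. Run $\lceil n^{3/4}\rceil$ uniformly random probes. Let $\tilde\theta$ be the outcome frequencies with add-one smoothing, and let $\tilde{\mathcal E}=\{\pi:e_{\tilde\theta}(\pi)\le n^{-1/4}\}$.
> 2. Choose $(\mu,\beta)$ to minimize $U_{\tilde\theta}(\tilde{\mathcal E},\mu,\beta)$, subject to $\mu\ge1/\log n$ entrywise and $\|\beta\|_\infty\le\log n$.
> 3. Draw the remaining probes independently from $\mu$. Let $\hat\theta$ be their outcome frequencies.
> 4. Write $\beta=(\beta_1,\beta_2)$ and return a saddle point of $u_{\hat\theta}(x,y)+n^{-1/2}(\langle\beta_1,x\rangle-\langle\beta_2,y\rangle)$.

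**Theorem 1.** *Fix a game, its parameter $\theta$, and any allowed set of probes.*

*(a) For every $r>0$, every learner satisfies*
$$\liminf_{n\to\infty}\ \sqrt n\sup_{\|\theta'-\theta\|\le r}\mathbf E_{\theta'}[e_{\theta'}(\hat\pi)]\ \ge\ R^*.$$

*(b) If the game has a unique outcome, then for every sequence $\theta_n\to\theta$, Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\ \sqrt n\;\mathbf E_{\theta_n}[e_{\theta_n}(\hat\pi)]\ \le\ R^*.$$

*(c) For every tree and every $\theta$, the outcome is unique for Lebesgue-almost every payoff vector.*

*If all probes must be drawn independently from a given full-support $\mu$, then (a) and (b) hold with $R(\mu)$ in place of $R^*$.*

So $R(\mu)$ is the exact price of sampling from $\mu$, and the optimal sampling distribution minimizes it, possibly as a limit of full-support distributions. Changing the distribution after a short pilot gains nothing to leading order. In this sense ESCHER's use of a fixed distribution loses nothing. All proofs are in Appendix A.

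To interpret $R^*$, let $a_s$ be a likeliest action of $\pi$ at each $s$, and define
$$\Phi(\pi)=\sum_s\sum_{a\ne a_s}\eta^\pi(s,a)^{2/3},\qquad K(\pi)=\Phi(\pi)^3.$$
For a probability vector, $(\sum\eta^{2/3})^3$ is the exponential of the Rényi entropy of order $2/3$. Our $K$ is the same expression with the likeliest actions removed, so decisions made with certainty contribute nothing. By Hölder's inequality, $K(\pi)$ is at most $4H^2$ times the number of pairs that $\pi$ reaches.

Call a game a *coin game* if every play ends with an unknown coin flip that decides the winner. Theorem 1(c) applies to these games with the win probabilities as payoffs.

**Theorem 2.** *Consider a coin game whose coins have standard deviation at least $\sigma$. For every profile $\pi$ and every form of access,*
$$\inf_\mu R(\pi,\mu)\ \ge\ \frac{\sigma}{11H^{3/2}}\sqrt{K(\pi)}.$$
*If only the final coins are unknown and the learner has reset access, then*
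$$\inf_\mu R(\pi,\mu)\ \le\ \Big(1+\sqrt{3\log(N/\Phi(\pi))}\Big)\sqrt{K(\pi)},$$
*where the right side is read as $0$ if $\Phi(\pi)=0$.*

The distribution behind the upper bound picks a non-default pair $(s,a)$ with probability proportional to $\eta^\pi(s,a)^{2/3}$. It draws a history from the posterior at $s$ and compares $a$ with $a_s$.

## 4 RENOIR

Algorithm 1 builds a model, and its guarantee is asymptotic. We now obtain the same effect in finite time with ESCHER's sampling scheme. The method needs each player's own decision tree, sampled trajectories, and unbiased estimates $\hat q\in[0,1]$ of $q_i^\circ$. A history value oracle or a single rollout provides such an estimate.

The difficulty is that the right bonus depends on the opponent's final strategy, which depends on the bonus. RENOIR therefore works in phases. Each phase records how much error it may have left at each pair, and the next phase receives twice that amount as a bonus. The phases are averaged with weights that halve, so the recorded errors cancel.

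The inputs are default actions, fixed sampling policies, a phase length $T\ge2$, and *budgets* $n_j\in[1,\infty]$ that limit the value queries at each pair. With $n_j=\infty$, every visit is queried, as in ESCHER. For $j=(s,a)$ put $b_j=b(s)$. Let $B=NT/\min_jb_j$ and $\Lambda=\lceil c\log B\rceil$, where $c$ is a large absolute constant. Define
$$\lambda_j(m)=\max\{1,m/n_j\},\qquad \rho_j(m)=\frac{2\sqrt{m\lambda_j(m)}}{b_j},$$
$$\gamma=\frac1{e^\Lambda-1},\qquad\psi(w)=(w+\gamma)\log(1+w/\gamma)-w.$$

> **Algorithm 2: RENOIR**
>
> Set $\beta=0$. For each phase $k=1,\dots,\Lambda$:
>
> 1. Set $S_j=0$ and $m_j=1$ for all $j\in\mathcal J$.
> 2. For $t=1,\dots,T$:
>    - Let $\pi_t$ be the profile whose coordinates maximize $\langle w,S+t\beta\rangle-\sum_j\rho_j(m_j)\psi(w_j)$ over $\mathcal W$.
>    - For each player $i$, sample a trajectory from $b_i$ against $\pi_{t,-i}$.
>    - For each history $h\in s$ of player $i$ on that trajectory and each $j=(s,a)\in\mathcal J$, make a query with probability $1/\lambda_j(m_j)$. On a query, set $\hat g_j=\lambda_j(m_j)[\hat q(h,a)-\hat q(h,a_s)]/b_j$ and add $\rho_j(m_j)\log(1+\hat g_j/\rho_j(m_j))$ to $S_j$. In either case, increase $m_j$ by one.
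> 3. Let $\pi^k$ be the average of $\pi_1,\dots,\pi_T$, and set $\beta_j=8\Lambda\rho_j(m_j)/T$.
>
> Return $\bar\pi=\sum_{k<\Lambda}2^{-k}\pi^k+2^{1-\Lambda}\pi^\Lambda$.

**Theorem 3.** *Define*
$$\Psi(\pi)=\sum_{j\in\mathcal J}w_j(\pi)\left(\sqrt{\frac{p_j(\pi)}{b_jT}}+\frac1{b_jT}+\frac{p_j(\pi)}{\sqrt{n_j}}\right).$$
*In every game and for all inputs, RENOIR satisfies*
$$\mathbf E[e(\bar\pi)]\ \le\ \max_\pi\big\{2^{12}\Lambda^2\,\Psi(\pi)-e(\pi)\big\}+\frac1T.$$

ESCHER's bound depends on the least-covered information set. Here a poorly covered profile matters only when its coverage error exceeds its own exploitability.

Now run RENOIR repeatedly, starting from any profile, with balanced sampling policies, so that $b_j\ge1/N$. Before each run, take the defaults to be the likeliest actions of the previous output $\pi$, and set
$$n_j=n\left(\frac{\eta^\pi(j)^{2/3}}{\Phi(\pi)}+\frac1N\right),\tag{4}$$
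with $0/0=0$. This step uses reach probabilities, which are available when only the final coins are unknown. For an equilibrium $\pi^*$, let
$$d(\pi)=\sum_{s,a}|\eta^\pi(s,a)-\eta^{\pi^*}(s,a)|,\qquad\kappa_\epsilon=\max_\pi\frac{d(\pi)}{e(\pi)+\epsilon}.$$

**Corollary 4.** *Let $0<\epsilon<1$ and let $\pi^*$ be any equilibrium. There is a threshold*
$$n_0=\tilde O\big(K(\pi^*)/\epsilon^2+N(1+\kappa_\epsilon^2)\big)$$
*such that, for $n\ge n_0$ and suitable $T=\mathrm{poly}(N,1/\epsilon)$, the output of $\lceil\log(2/\epsilon)\rceil$ runs has expected exploitability at most $\epsilon$. The expected number of value queries is $\tilde O(n)$. Here $\tilde O$ hides powers of $\log(2N/\epsilon)$.*

*Always $\kappa_\epsilon\le4H/\epsilon$. If the outcome is unique, $\kappa_\epsilon$ is bounded independently of $\epsilon$.*

The threshold is thus never worse than $\tilde O(H^2N/\epsilon^2)$. In almost every game, $N$ enters only through logarithms and an additive term with no power of $1/\epsilon$. In coin games the leading term matches the lower bound of Theorems 1 and 2, up to logarithms and the factor $H^3/\sigma^2$.

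## 5 Results

**Sampling policies for ESCHER's scheme.** Suppose the outcome is unique, the defaults are the likeliest equilibrium actions, and $n_j=\infty$. As $T\to\infty$, the maximizer in Theorem 3 approaches $\mathcal E^*$. Up to logarithms, the coefficient of $1/\sqrt T$ is then
$$\sum_s\frac{c(s)}{\sqrt{b(s)}},\qquad c(s)=\sum_{a\ne a_s}w_{(s,a)}(\pi^*)\sqrt{\eta^{\pi^*}_{-i}(s)}.$$
One backward pass minimizes this expression. Let $F(s,a)$ be the sum of $F(s')$ over the player's information sets immediately following $(s,a)$. Hölder's inequality at each information set gives
$$F(s)=c(s)+\Big(\sum_aF(s,a)^{2/3}\Big)^{3/2},\qquad b_i(s,a)\propto F(s,a)^{2/3}.$$

Sampling from the equilibrium itself gives the coefficient $\sum_s(1-\pi^*(a_s\mid s))\sqrt{\eta^{\pi^*}(s)}$. This supports the suggestion of sampling from the average policy, once that policy is accurate and frozen. Either choice can be mixed equally with the balanced policy to make it positive, at a cost of at most $\sqrt2$.

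**Both changes are necessary.** We have changed the sampling distribution and added a bonus. The following example shows that neither change is enough alone. Let $\alpha_a\propto a^{-2}$ be a distribution on $\{1,\dots,k\}$, with $k\ge2$. The players choose $a$ and $a'$ simultaneously, and player 1 wins with probability
$$\tfrac12+\tfrac18\big(\mathbf 1\{a=a'\}-\alpha_a-\alpha_{a'}\big).$$

**Proposition 5.** *The unique equilibrium is $\pi^*=(\alpha,\alpha)$, and $K(\pi^*)=O(1)$. Let $\mu_{\rm bal}$ let a random player act uniformly while the other follows $\alpha$. Then the following bounds hold.*

| Sampling | Bonus | Constant in (3) |
|---|---|---|
| balanced | optimal | $R(\mu_{\rm bal})=\Omega(\sqrt k)$ |
| optimal | none | $\inf_\mu U(\{\pi^*\},\mu,0)=\Omega(\sqrt k)$ |
| optimal | optimal | $R^*=O(\sqrt{\log k})$ |

If each choice is made through $H=\log_2k$ hidden binary moves, the separation is exponential in the depth.

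## 6 Discussion: Limitations and Future Research

Our lower bound is asymptotic, and we match it only when the equilibrium outcome is unique. This excludes a null set of payoffs, but that set contains familiar games such as Kuhn poker. Theorems 1(a), 2 and 3 and Corollary 4 still apply to such games. Their optimal constant remains open.

The quantity $\kappa_\epsilon$ can be large, and we do not claim that the additive term in Corollary 4 is optimal. That corollary counts value queries and does not count the trajectories used to reach them. It also provides no stopping rule.

Finally, RENOIR is tabular and solves a convex program at each iteration. We have run no experiments. A natural next step is to test the two-thirds rule and the bonus with neural regret and value functions.

## References

- Bai, Y., Jin, C., Mei, S., and Yu, T. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.
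- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Chen, L., Luo, H., and Wei, C.-Y. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- Cui, Q. and Du, S. S. When are offline two-player zero-sum Markov games solvable? NeurIPS, 2022.
- Fiegel, C., Ménard, P., Kozuno, T., Munos, R., Perchet, V., and Valko, M. Adapting to game trees in zero-sum imperfect information games. ICML, 2023.
- Fiegel, C., et al. Local and adaptive mirror descents in extensive-form games. NeurIPS, 2024.
- Galichon, A. and Salanié, B. Cupid's invisible hand: Social surplus and identification in matching models. *Review of Economic Studies*, 2022.
- Gibson, R., Burch, N., Lanctot, M., and Szafron, D. Efficient Monte Carlo counterfactual regret minimization in games with many player actions. NeurIPS, 2012.
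- Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- Ito, S., Luo, H., Tsuchiya, T., and Wu, Y. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. COLT, 2025.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Kaufmann, E. and Koolen, W. M. Monte-Carlo tree search by best arm identification. NeurIPS, 2017.
- Kreps, D. M. and Wilson, R. Sequential equilibria. *Econometrica*, 1982.
- Lanctot, M., Waugh, K., Zinkevich, M., and Bowling, M. Monte Carlo sampling for regret minimization in extensive games. NeurIPS, 2009.
- *Learning Nash equilibria in unknown game trees with bandit feedback.* arXiv:2612.47225.
- Li, B., Chen, Y., and Huang, L. Correlated chance sampling for Monte Carlo counterfactual regret minimization. arXiv:2607.27035, 2026.
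- Maiti, A., Jamieson, K., and Ratliff, L. J. Instance-dependent sample complexity bounds for zero-sum matrix games. AISTATS, 2023.
- McAleer, S., Farina, G., Lanctot, M., and Sandholm, T. ESCHER: Eschewing importance sampling in games by computing a history value function to estimate regret. ICLR, 2023.
- *Minimax regret in extensive-form games with unknown trees.* arXiv:2612.33765.
- Narang, A., Wagenmaker, A., Ratliff, L. J., and Jamieson, K. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. NeurIPS, 2024.
- Soleymani, A., Fan, Z., Ratliff, L. J., Jaillet, P., and Farina, G. Tropical Gaussian anticoncentration: Optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877, 2026.
- Valiant, G. and Valiant, P. An automatic inequality prover and instance optimal identity testing. *SIAM J. Computing*, 2017.
- van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

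## A Proofs

### A.1 Proof of Theorem 1

Constants in this subsection may depend on the game. Let $G_h$ be independent centered Gaussian vectors with covariances $(\operatorname{diag}\theta_h-\theta_h\theta_h^\top)/\nu_\mu(h)$. Since $\partial u_\theta(\pi)/\partial\theta_h(o)=\eta^\pi(h)v(\pi,ho)$, the process (2) can be written as
$$Z(\pi)=\langle\nabla_\theta u_\theta(\pi),G\rangle=\sum_z\eta^\pi(z)u(z)\sum_{h\in\mathcal C,\ ho\sqsubseteq z}\frac{G_h(o)}{\theta_h(o)}.$$
In particular, $Z(\pi)$ depends only on the outcome distribution of $\pi$ and is affine in each strategy. The maximum in (3) is Lipschitz in $G$, uniformly in $\mathcal E$ and $\beta$.

**Lemma 6.** *$R(\pi,\mu)$ is lower semicontinuous at every point where $\mu$ has full support.*

*Proof.* In the definition of $R(\pi,\mu)$, replace $\langle\beta,\pi'-\pi\rangle$ by $\langle\beta,\pi'-\pi''\rangle$. The resulting function is continuous in $(\pi,\mu)$, uniformly in $\pi''$. It is concave in $\pi''$, being an infimum of affine functions. It is nonnegative, as the choice $\pi'=\pi''$ shows.

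In a polytope, any sequence converging to $\pi''$ has the form $(1-\delta_m)\pi''+\delta_m\pi_m$, with $\pi_m$ in the polytope and $\delta_m\to0$. Concavity and nonnegativity now give the claim. ∎

**Lemma 7.** *If the outcome is unique, then $\inf_\beta U(\mathcal E^*,\mu,\beta)=R(\pi^*,\mu)$ for every $\pi^*\in\mathcal E^*$.*

*Proof.* The inequality $\ge$ is immediate. Call a history, information set or pair *on-path* if $\pi^*$ reaches it with positive probability. All equilibria behave identically at on-path information sets.

Let $\mathsf A\pi$ agree with $\pi$ at on-path information sets and with $\pi^*$ elsewhere. A player's information sets preceding an on-path one are also on-path, so $\mathsf A$ is affine in sequence form. Also $\mathsf A\pi=\pi^*$ for every equilibrium $\pi$.

Let $\mathrm{off}(\pi)$ be the total sequence-form weight of off-path actions at on-path information sets. It vanishes on $\mathcal E^*$. Given $\beta$ and $M>0$, define $\beta'$ by
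$$\langle\beta',\pi'-\pi\rangle=\langle\beta,\mathsf A\pi'-\mathsf A\pi\rangle+M(\mathrm{off}(\pi')-\mathrm{off}(\pi)).$$

The inner maximum in (3) is attained at a pure $\pi'$. Suppose $\mathrm{off}(\pi')=0$ and $\pi\in\mathcal E^*$. By induction along the play, $(x',y)$ and $(x,y')$ reach only on-path histories. The bracket in (3) for $\beta'$ then equals
$$Z(\mathsf Ax',y^*)-Z(x^*,\mathsf Ay')-\langle\beta,\mathsf A\pi'-\pi^*\rangle.$$
Every other pure $\pi'$ has $\mathrm{off}(\pi')\ge1$. Letting $M\to\infty$, dominated convergence gives $\lim U(\mathcal E^*,\mu,\beta')\le U(\{\pi^*\},\mu,\beta)$. ∎

**Part (a).** Fix $\delta>0$ and a full-support $\mu^\circ$. Draw the $\theta'_h$ independently from Dirichlet distributions with parameters $\delta n\,\nu_{\mu^\circ}(h)\,\theta_h$. Then $\mathbf E\|\theta'-\theta\|^2=O(1/n)$, so the prior mass outside the ball of radius $r$ is $O(1/n)$. It therefore suffices to bound the Bayes risk.

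Pass to a subsequence on which $\sqrt n$ times this risk converges to its lower limit, which we may assume is finite. Then $e_\theta(\hat\pi)\to0$ in probability, so $\hat\pi$ approaches $\mathcal E^*$ in probability.

However the probes are chosen, the likelihood is proportional to $\prod_{h,o}\theta'_h(o)^{n_{h,o}}$, where $n_{h,o}$ counts outcomes. The posterior is thus a product of Dirichlet distributions. Its mean $m$ satisfies $\mathbf E\|m-\theta\|^2=O(1/n)$ by Jensen's inequality.

Let $\hat\mu$ be the empirical distribution of the probes, and let $\mu'=(\hat\mu+\delta\mu^\circ)/(1+\delta)$. By the martingale law of large numbers, the posterior parameters at $h$ sum to $n[(1+\delta)\nu_{\mu'}(h)+o_P(1)]$.

A Dirichlet vector with total parameter $M\to\infty$ and mean tending to $\theta_h$, centered and multiplied by $\sqrt M$, converges in law to a Gaussian with covariance $\operatorname{diag}\theta_h-\theta_h\theta_h^\top$. Its second moments are bounded, so it also converges in Wasserstein-1 distance. Hence the posterior law of $\sqrt{(1+\delta)n}\,(\theta'-m)$ is within $o_P(1)$, in that distance, of the law of $G$ for $\mu'$.

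Uniformly over profiles, $u_{\theta'}=u_m+\langle\nabla_\theta u_\theta,\theta'-m\rangle$ up to a remainder of expected size $O(1/n)$. Given the data, the map
$$\pi'\mapsto\sqrt{(1+\delta)n}\,[u_m(x',\hat y)-u_m(\hat x,y')]$$
is affine and vanishes at $\hat\pi$. It therefore equals $-\langle\beta,\pi'-\hat\pi\rangle$ for some $\beta$. Consequently
$$\sqrt{(1+\delta)n}\;\mathbf E[e_{\theta'}(\hat\pi)\mid\text{data}]\ \ge\ R(\hat\pi,\mu')-o_P(1)\ \ge\ R^*-o_P(1).$$
The last step uses Lemma 6 and the fact that $\mu'$ lies in a compact set of full-support distributions. The left side is nonnegative, so Fatou's lemma applies. Let $\delta\to0$.

For a prescribed $\mu$, take $\mu^\circ=\mu$. Then $\mu'\to\mu$ in probability, and the bound becomes $R(\mu)$.

**Part (b).** By Chernoff bounds, outside an event of probability $O(1/n)$, both $\tilde\theta$ and $\hat\theta$ are within $n^{-1/3}$ of $\theta_n$. Then $e_{\tilde\theta}(\hat\pi)=O(n^{-1/3})$, so $\hat\pi\in\tilde{\mathcal E}$ for large $n$. With $\Delta=\sqrt n\,(u_{\theta_n}-u_{\hat\theta})$, the two saddle-point inequalities give
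$$\sqrt n\,e_{\theta_n}(\hat\pi)\le\max_{\pi\in\tilde{\mathcal E}}\max_{\pi'}\big[\Delta(x',y)-\Delta(x,y')-\langle\beta,\pi'-\pi\rangle\big].\tag{5}$$
Moreover $\Delta=\langle\nabla_\theta u_{\theta_n},\sqrt n(\theta_n-\hat\theta)\rangle+O(n^{-1/6})$.

Condition on an accurate pilot. Each later probe gives a vector with entries
$$X_h(o)=\mathbf 1\{h\text{ is visited}\}\,\big(\mathbf 1\{\text{its outcome is }o\}-\theta_{n,h}(o)\big).$$
These vectors are independent, bounded and centered. Their covariance is block diagonal, because terms for different histories are either mutually exclusive or successive martingale differences. The block for $h$ is $\nu_\mu(h)(\operatorname{diag}\theta_{n,h}-\theta_{n,h}\theta_{n,h}^\top)$.

The error $\hat\theta_h-\theta_{n,h}$ is the sum of the $X_h$ divided by the number of visits to $h$. Outside an event of probability $O(1/n)$, that number is $n\nu_\mu(h)(1+O(n^{-1/5}))$. Since $1/\nu_\mu(h)=O(\log n)$, the right side of (5) is an $O(\log n)$-Lipschitz function of $n^{-1/2}\sum X$, up to an error of mean $o(1)$.

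For normalized sums of bounded independent vectors in fixed dimension, Gaussian replacement changes the expectation of a 1-Lipschitz function by $O(n^{-1/6})$. This follows from Lindeberg's argument after smoothing at scale $n^{-1/6}$. Replacing $\theta_n$ by $\tilde\theta$ in (2) costs another $o(1)$. Thus the conditional expectation of $\sqrt n\,e_{\theta_n}(\hat\pi)$ is at most the minimum in step 2 plus $o(1)$, uniformly over accurate pilots.

Any fixed $(\mu,\beta)$ with $\mu$ of full support is feasible in step 2 for large $n$. The set $\tilde{\mathcal E}$ eventually lies in any given neighborhood of $\mathcal E^*$. The upper limit is therefore at most $U(\mathcal E^*,\mu,\beta)$, and Lemma 7 finishes the proof. For a prescribed $\mu$, use it in both stages and optimize only $\beta$.

**Part (c).** The payoff vectors admitting two equilibria with different outcomes form a semialgebraic set. If this set had positive measure, it would contain an open set. A semialgebraic correspondence with nonempty values has a semialgebraic selection, which is continuous on a dense open subset (Bochnak et al., 1998). We would thus obtain, on some open set, two continuous selections of equilibria with different outcomes.

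For any selection $(x(u),y(u))$, optimality gives
$$\langle\eta^{x(u),y(u')},u'-u\rangle\le\operatorname{val}(u')-\operatorname{val}(u)\le\langle\eta^{x(u'),y(u)},u'-u\rangle.$$
If the selection is continuous, the value is therefore differentiable, and its gradient is the selected outcome distribution. Both selections then have the same outcome, a contradiction. ∎

### A.2 Proof of Theorem 2

The final coins $f$ contribute $\sum_f\eta^\pi(f)\sigma_f\xi_f/\sqrt{\nu(f)}$ to $Z(\pi)$. Here the $\xi_f$ are independent standard normals, $\sigma\le\sigma_f\le\frac12$, and $\nu=\nu_\mu$ satisfies $\sum_f\nu(f)\le1$.

**Lower bound.** If $\pi'$ is a random profile with mean $\pi$, the bonus term has mean zero. Hence
$$R(\pi,\mu)\ge\mathbf E[Z(x',y)-Z(x,y')].\tag{6}$$

Group the information sets by their owner and by the number of earlier moves of that owner. Some group carries at least $\Phi/(2H)$ of the sum defining $\Phi$. By symmetry, suppose it belongs to player 1. Distinct pairs in this group have disjoint sets of coins below them. For each such pair with positive reach, put
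$$Z_{s,a}=\sum_f\Pr\nolimits_\pi(f\mid s,a)\,\frac{\sigma_f\xi_f}{\sqrt{\nu(f)}}.$$
These variables are independent. By Cauchy–Schwarz, $\operatorname{Var}Z_{s,a}\ge\sigma^2/\nu(s,a)$, where $\nu(s,a)$ is the total mass of the coins below $(s,a)$.

At each $s$ in the group, order the actions $a_1,a_2,\dots$ by decreasing probability. For each $l$ with $\eta^\pi(s,a_{2l})>0$, move probability $\pi(a_{2l}\mid s)\operatorname{sign}(Z_{s,a_{2l}})$ from $a_{2l-1}$ to $a_{2l}$. This gives a valid profile $\pi'$. Its mean is $\pi$, because each sequence contains at most one action from the group. It is also independent of the noise at all other chance histories.

With sums over these even-ranked pairs, (6) and Hölder's inequality give
$$R(\pi,\mu)\ge\sum\eta^\pi(s,a)\,\mathbf E|Z_{s,a}|\ge0.79\,\sigma\sum\frac{\eta^\pi(s,a)}{\sqrt{\nu(s,a)}}\ge0.79\,\sigma\Big(\sum\eta^\pi(s,a)^{2/3}\Big)^{3/2}.\tag{7}$$
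The even ranks carry at least half of the group's share of $\Phi$. So the last sum is at least $\Phi/(4H)$, which proves the bound.

**Upper bound.** Use the likeliest actions as defaults. Write $\eta_j=\eta^\pi(j)$ and $\mu_j=\eta_j^{2/3}/\Phi$. Choose $j=(s,a)$ with probability $\mu_j$, and start at $h\in s$ with probability $\eta^\pi_{-i}(h)/p_j$. Play $a$ or $a_s$ with equal probability, then play defaults against $\pi_{-i}$.

Let $P_j^+$ and $P_j^-$ be the two resulting distributions over coins. They have disjoint supports, and $\nu\ge\frac12\mu_j(P_j^++P_j^-)$. Mixing in a vanishing amount of the uniform distribution gives full support without affecting the limit.

By (1), the bracket in (3) equals $\sum_j(w'_j-w_j)(Z_j-\beta_j)$ for a bonus supported on $\mathcal J$, where
$$Z_j=\pm p_j\sum_f(P_j^+(f)-P_j^-(f))\frac{\sigma_f\xi_f}{\sqrt{\nu(f)}}.$$
The standard deviation $s_j$ of $Z_j$ is at most $p_j/\sqrt{\mu_j}$. Since $0\le w_j'\le1$,
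$$U(\{\pi\},\mu,\beta)\le\sum_j\big[\mathbf E(Z_j-\beta_j)_++w_j\beta_j\big].$$

Pairs with $\eta_j=0$ contribute nothing. Either $p_j=0$ and we take $\beta_j=0$, or $w_j=0$ and we let $\beta_j\to\infty$. This also covers the case $\Phi=0$.

For the other pairs take $\beta_j=s_j\sqrt{2\log(1/\eta_j)}$. Then $\mathbf E(Z_j-\beta_j)_+\le s_j\eta_j\le s_jw_j$, and $s_jw_j\le\mu_j\Phi^{3/2}$. Jensen's inequality bounds the total by
$$\Phi^{3/2}\Big(1+\sqrt{2\textstyle\sum_j\mu_j\log(1/\eta_j)}\Big).$$
Finally, $\sum_j\mu_j\log(1/\eta_j)=\frac32\sum_j\mu_j\log\frac1{\mu_j\Phi}\le\frac32\log(N/\Phi)$. ∎

### A.3 Proof of Theorem 3

**Regret within a phase.** Write $w_t=w(\pi_t)$ and $g_t=g(\pi_t)$, and set $\hat g_{t,j}=0$ when $j$ is not queried. Then $\hat g_t$ is conditionally unbiased for $g_t$.

Let $\rho_{t,j}$ be the scale used at iteration $t$, and let $\bar\rho_j$ be its value at the end of the phase. The scales are nondecreasing, and $|\hat g_{t,j}|\le\rho_{t,j}/2$ because $\lambda_j(m)\le m$. The increment $\ell_{t,j}$ of $S_j$ therefore satisfies
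$$0\le\hat g_{t,j}-\ell_{t,j}\le\hat g_{t,j}^2/\rho_{t,j}.$$
Put $Q_j=\sum_t\hat g_{t,j}^2/\rho_{t,j}$.

Let $f_t$ be the objective that $w_t$ maximizes. Optimality gives $f_t(w)\le f_t(w_t)-\sum_j\rho_{t,j}D_\psi(w_j,w_{t,j})$, where $D_\psi$ is the Bregman divergence. In each coordinate,
$$\sup_{w>-\gamma}\big[(w-w_t)\ell-\rho D_\psi(w,w_t)\big]=\rho(w_t+\gamma)\big(e^{\ell/\rho}-1-\ell/\rho\big)=(w_t+\gamma)(\hat g-\ell).$$
Hence
$$\max_{w\in\mathcal W}[f_t(w)+\langle w,\ell_t\rangle]\le f_t(w_t)+\langle w_t,\hat g_t\rangle+\gamma\sum_j(\hat g_{t,j}-\ell_{t,j}).$$

Because $\psi\ge0$, we have $f_1(w)\le\langle w,\beta\rangle$ and $f_{t+1}(w)\le f_t(w)+\langle w,\ell_t+\beta\rangle$. Telescoping, and using $\psi(w)\le\Lambda w$ on $[0,1]$, gives for every $w'\in\mathcal W$
$$\sum_t\langle w'-w_t,\hat g_t+\beta\rangle\le\sum_jw'_j(\Lambda\bar\rho_j+Q_j)+\gamma\sum_jQ_j.\tag{8}$$

**Concentration.** Let $\bar p_j=p_j(\pi^k)$ in phase $k$. We claim that, outside an event of probability at most $3N(T+1)\Lambda e^{-\Lambda}$, every phase ends with
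$$m_j\le2b_jT\bar p_j+2\Lambda,\qquad Q_j\le\Lambda\bar\rho_j,\qquad\sum_t(g_{t,j}-\hat g_{t,j})\le Q_j+\Lambda\bar\rho_j\tag{9}$$
for all $j$.

We use the following fact. If adapted variables $X_t\in[0,M]$ have conditional means $\bar X_t$, then $\sum X_t\le2\sum\bar X_t+M\Lambda$ except with probability $e^{-\Lambda}$. Indeed, $\exp(\sum(X_t-2\bar X_t)/M)$ is a supermartingale. Applying this to the visit indicators gives the first inequality in (9).

For the other two, fix $m\le T+1$ and keep only the iterations that begin with $m_j\le m$. The increments of $Q_j$ are then at most $\rho_j(m)/4$. Given that the $l$-th visit occurs, the increment has conditional mean at most $\sqrt{\lambda_j(l)/l}\,/(2b_j)$. These means sum to at most $\rho_j(m)/2$. So $Q_j\le(1+\Lambda/4)\rho_j(m)\le\Lambda\rho_j(m)$, except with probability $e^{-\Lambda}$.

Over the same iterations,
$$\prod_t\big(1-\hat g_{t,j}/\rho_j(m)\big)\,e^{g_{t,j}/\rho_j(m)}$$
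is a nonnegative supermartingale. Markov's inequality and $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$ give the third inequality, with $\rho_j(m)$ in place of $\bar\rho_j$. A union bound lets us take $m$ to be the final counter. This proves the claim.

**One phase.** Write $\Gamma(\pi',\pi)=u(x',y)-u(x,y')$, which is affine in $\pi$. Let $\beta^k$ be the bonus used in phase $k$, so that $\beta^{k+1}_j=8\Lambda\bar\rho_j/T$. Combining (1), (8) and (9) gives, simultaneously for all $\pi'$,
$$\Gamma(\pi',\pi^k)\le\langle w(\pi'),\tfrac12\beta^{k+1}-\beta^k\rangle+\langle w(\pi^k),\beta^k\rangle+\zeta_k.\tag{10}$$

The remainder $\zeta_k$ does not depend on $\pi'$. It consists of the mean-zero term $T^{-1}\sum_t\langle w_t,\hat g_t-g_t\rangle$, the term $\gamma\sum_jQ_j/T$, and a correction on the exceptional event. All quantities involved are bounded by $\Lambda$ times a fixed power of $B$. For large $c$, therefore, $\mathbf E\zeta_k\le1/(100T)$.

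**Cancellation between phases.** Define $\bar\pi^\Lambda=\pi^\Lambda$ and $\bar\pi^k=\frac12\pi^k+\frac12\bar\pi^{k+1}$. The output is $\bar\pi^1$. Define also
$$Y_\Lambda=1+\tfrac12\|\beta^\Lambda\|_1,\qquad Y_k=\tfrac12\big(\langle w(\pi^k),\beta^k\rangle+\zeta_k+Y_{k+1}\big).$$
Backward induction using (10) gives
$$\Gamma(\pi',\bar\pi^k)\le Y_k-\tfrac12\langle w(\pi'),\beta^k\rangle.$$
In particular, $0\le e(\bar\pi^k)\le Y_k$.

It remains to bound the price of the bonuses. Let $\varepsilon_j(p)$ denote the expression in parentheses in the definition of $\Psi$. Since $\rho_j(m)\le2(\sqrt m+m/\sqrt{n_j})/b_j$, the first inequality in (9) gives $\beta_j^k\le64\Lambda^2\varepsilon_j(p_j(\pi^{k-1}))$ for $k\ge2$.

The profile $\bar\pi^{k-1}$ gives weight $\frac12$ to $\pi^{k-1}$ and at least $\frac14$ to $\pi^k$. Thus $p_j(\pi^{k-1})\le2p_j(\bar\pi^{k-1})$ and $w_j(\pi^k)\le4w_j(\bar\pi^{k-1})$. Let $\Omega\ge0$ be the maximum in the theorem. Outside the exceptional event,
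$$\langle w(\pi^k),\beta^k\rangle\le512\Lambda^2\Psi(\bar\pi^{k-1})\le\tfrac18\big(\Omega+e(\bar\pi^{k-1})\big)\le\tfrac18(\Omega+Y_{k-1}).$$

Put $a_k=\mathbf EY_k\ge0$ and $a_0=0$, and recall that $\beta^1=0$. For large $c$ and $1\le k<\Lambda$,
$$a_k\le\tfrac1{16}(\Omega+a_{k-1})+\tfrac12a_{k+1}+\tfrac1{100T}.$$
Multiply by $(3/4)^k$ and sum. The quantity $A=\sum_{k<\Lambda}(3/4)^ka_k$ satisfies
$$A\le\tfrac3{16}\Omega+\tfrac3{100T}+\big(\tfrac3{64}+\tfrac23\big)A+\tfrac23(3/4)^\Lambda a_\Lambda.$$
Therefore $a_1\le\frac43A\le\Omega+0.14/T+4(3/4)^\Lambda a_\Lambda$. For large $c$ this is at most $\Omega+1/T$. ∎

### A.4 Proof of Corollary 4

Let $L=2^{12}\Lambda^2$. Choose $T=\mathrm{poly}(N,1/\epsilon)$ so that $1/T$ and the terms of $L\Psi$ involving $b_jT$ total at most $\epsilon/20$.

Let $\pi$ be the previous output. By (4), every profile $\pi'$ satisfies
$$\sum_j\frac{\eta^{\pi'}(j)}{\sqrt{n_j}}\le\sqrt{K(\pi)/n}+\sqrt{N/n}\,\big(d(\pi')+d(\pi)\big).$$

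The likeliest actions minimize the sum defining $\Phi$ among all choices of defaults. Subadditivity of $t^{2/3}$ and Hölder's inequality thus give $\Phi(\pi)\le\Phi(\pi^*)+N^{1/3}d(\pi)^{2/3}$. Hence
$$\sqrt{K(\pi)}\le\sqrt{2K(\pi^*)}+\sqrt{2N}\,d(\pi).$$

Take $n\ge N$ large enough that $L\sqrt{2K(\pi^*)/n}\le\epsilon/20$ and $L\kappa_\epsilon\sqrt{N/n}\le1/20$. Theorem 3 then bounds the conditional expected exploitability of the next output by $0.3\epsilon+0.15\,e(\pi)$. Iterating proves the accuracy claim.

In each phase, the expected number of queries at $j$ is at most $\sum_{m\le T}\min\{1,n_j/m\}\le n_j(1+\log T)$. Since $\sum_jn_j\le2n$, the total is $\tilde O(n)$.

Finally, $d\le4H$ always. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. So $\operatorname{dist}(\pi,\mathcal E^*)=O(e(\pi))$. If the outcome is unique, $d$ is Lipschitz and vanishes on $\mathcal E^*$, which gives $d(\pi)=O(e(\pi))$. ∎

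### A.5 Proof of Proposition 5

Against $\alpha$, all actions tie, so $(\alpha,\alpha)$ is an equilibrium. Since $\alpha$ has full support, any optimal $y$ must make all rows tie. This forces $y-\alpha$ to be constant, so $y=\alpha$. The same holds for $x$.

We have $\Phi\le2\sum_{a\ge2}a^{-4/3}\le6$, and $\Phi$ is bounded below by a positive constant. Trajectory access already selects any coin directly, so Theorem 2 gives the last row of the table. All win probabilities lie in $[\frac14,\frac34]$, so $\sigma\ge\sqrt3/4$.

Let $Z_a=Z(a,\alpha)$. These variables are independent. Under $\mu_{\rm bal}$, each coin has mass at most $1/k$, so $\operatorname{Var}Z_2\ge\sigma^2\alpha_1^2k$. The first inequality in (7) gives the first row.

Under any $\mu$, some row $a$ has mass at most $1/k$, so $\operatorname{Var}Z_a\ge\sigma^2k$. For any $a'\ne a$,
$$U(\{\pi^*\},\mu,0)\ge\mathbf E\max\{Z_a,Z_{a'}\}=\tfrac12\mathbf E|Z_a-Z_{a'}|=\Omega(\sqrt k).\qquad∎$$

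## B Related Work

**Sampling in extensive-form games.** Gibson et al. (2012) sample according to the average strategy. Fiegel et al. (2024) show that a fixed sampling policy can achieve a near-optimal worst-case rate. Two recent preprints (arXiv:2612.33765 and arXiv:2612.47225) study worst-case guarantees when the tree is unknown, and Li et al. (2026) reduce the variance of chance sampling. Soleymani et al. (2026) obtain optimal regret for each decision tree against adversarial rewards. Our bounds instead depend on the equilibrium of the game being solved.

**Instance-dependent learning.** The closest work we know is Maiti et al. (2023), who give instance-dependent sample complexity bounds for matrix games with two columns. Kaufmann & Koolen (2017) give gap-dependent bounds for perfect-information trees. Ito et al. (2025) give regret bounds for matrix games that depend on the equilibrium. We know of no earlier optimal constant or optimal sampling distribution for imperfect-information games.

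Cui & Du (2022) show that offline data covering only an equilibrium are insufficient, whereas data covering unilateral deviations suffice. Our results agree with this: actions unused in equilibrium must be covered, but in generic games their coverage affects only lower-order terms.

**Techniques.** Theorem 1 follows the local asymptotic minimax approach of Hájek and Le Cam (see van der Vaart, 1998), and the pilot stage is standard in experimental design. Minimizing over the bonus produces a generalized entropy of the kind used in discrete choice (Galichon & Salanié, 2022). Generic finiteness of equilibrium outcomes goes back to Kreps & Wilson (1982). The $2/3$ quasi-norm also governs identity testing (Valiant & Valiant, 2017).

Estimating differences from a reference policy was used in single-agent learning by Narang et al. (2024). The update within a RENOIR phase combines the Prod rule (Cesa-Bianchi et al., 2007) with coordinate-wise entropy scales (Chen et al., 2021). Our additions are the passing of bonuses between phases and the resulting localization to near-equilibrium play.
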